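# Conditional gradient homotopy with optimal scale-free complexity, with applications to quantum relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function over a set that is accessed through a linear minimization oracle and lies in a convex body with a $\nu$-self-concordant barrier. We show that the curvature constant of the Frank–Wolfe method can be replaced by $\nu L$, where $L$ measures curvature only along chords *centered* at the current point. Unlike the classical constant, $L$ is finite for entropies and logarithms. For centered curvature of order $\alpha\in[0,1]$, our homotopy method needs $O(\nu(L/\varepsilon)^{2/(1+\alpha)})$ oracle calls and subgradients, plus a logarithmic start-up term. A matching lower bound holds for the oracle calls. The case $\alpha=0$ covers every bounded convex function. The case $\alpha=1$ gives the optimal rate $O(n/\varepsilon)$ for quantum relative entropy programs on $n\times n$ matrices, with no assumption on the spectrum of the solution. The same step handles general conic constraints, up to a relative error $\eta$, at the rate $O(\nu\eta^{-2}\log(1/\varepsilon))$.

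## 1 Introduction

This paper determines how many linear minimizations are needed to solve problems of the form
$$
\mathrm{Opt}=\min_x\ g(x)\quad\text{s.t. } x\in\mathsf X,\qquad\text{where }\mathsf X\subseteq \mathsf Q. \tag{P}
$$
The compact convex set $\mathsf X$ is known only through a linear minimization oracle (LMO). The convex body $\mathsf Q$ is a simple set, such as a ball or the set of density matrices, with a self-concordant barrier of parameter $\nu$. The function $g$ is convex on $\mathsf Q$ and is known through its subgradients.

The conditional gradient (CndG) method solves (P) in $O(C_g/\varepsilon)$ iterations, where $C_g$ bounds the curvature of $g$ along all chords that *start* at a feasible point [13]. This constant is infinite when the gradient blows up at the boundary, and in many applications the solution lies at or near the boundary. We ask only for a bound along chords that are *centered* at the point. For some $\alpha\in[0,1]$, $L>0$ and all $y$ in the relative interior of $\mathsf Q$, we assume
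$$
g(y+\tau h)+g(y-\tau h)-2g(y)\le L\,\tau^{1+\alpha}\qquad\text{whenever } y\pm h\in\mathsf Q,\ \ 0\le\tau\le\tfrac12. \tag{1.1}
$$
Centered chords become short near the boundary, so (1.1) allows singularities there. The condition is affine invariant, and adding a linear function to $g$ does not affect it.

**Example 1.1 (Smooth functions).** If $\mathsf Q$ is a ball of radius $R$ and $\nabla g$ is $M$-Lipschitz, then $\nu=2$, $\alpha=1$ and $L=MR^2$.

**Example 1.2 (Bounded functions).** Let $g$ be any convex function whose values on $\mathsf Q$ lie in an interval of length $\Omega$. Convexity gives $g(y\pm\tau h)-g(y)\le\tau\Omega$. So (1.1) holds with $\alpha=0$ and $L=2\Omega$.

**Example 1.3 (Relative entropy of entanglement).** Let $D(a\|b)=\operatorname{tr}a(\log a-\log b)$. The relative entropy of entanglement of a state $\rho$ is the minimum of $D(\rho\|x)$ over separable states $x$ [25]. Here $\mathsf Q$ is the set of $n\times n$ density matrices and $\nu=n$. We will see that (1.1) holds with $\alpha=1$ and an absolute constant $L$.

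**Example 1.4 (Quantum relative entropy programs).** The same is true for $D(a\|b)$ as a function of both arguments. Such objectives arise in quantum key distribution, where CndG is a standard numerical method [22].

**Our approach.** We keep two copies of the variable: $x\in\mathsf X$ for the oracle and $y\in\mathsf Q$ for the objective. A barrier forces the copies to agree up to a *relative* error $\eta$ in a cone order. Two further ingredients give the rate.

First, the barrier is built for the tolerance $2\eta$, while the oracle is queried for the tolerance $\eta$. The difference pays for the local norm of the oracle's answer, however large that norm is.

Second, we maintain an approximate Lagrange multiplier for the constraint $x=y$. With this multiplier, a relative error $\eta$ costs only $O(L\eta^{1+\alpha})$ plus a fraction of the current gap. For $\alpha=1$ we can therefore take $\eta\approx\sqrt{\varepsilon/L}$.

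**Comparison to the literature.** Our starting point is the CndG homotopy method of Dvurechensky, Iommazzo, Shtern and Staudigl [5]. They seek a complexity of order $\nu\Omega^2/\varepsilon^2$ that is independent of scaling. They name faster subroutines and the relative entropy of entanglement as goals. Their bound does not cover that application, whose objective is unbounded. It also needs an additional hypothesis in general (Remark 4.2).

Khachiyan [14] obtained the rate $O(n/\varepsilon)$ for $g=-\frac1n\log\det$, which corresponds to $\rho=I/n$ in Example 1.3. Zhao and Freund [24] extended this to objectives that are themselves logarithmically homogeneous barriers. Already for $-\sum_ip_i\log x_i$ their rate is $1/(\varepsilon\min_ip_i)$, which becomes $n/\varepsilon^2$ after regularization. The bounds of [6] depend on the Hessian over a level set.

Other methods pay elsewhere. Cutting plane methods [16] use $\tilde O(n^2)$ oracle calls and $n^4$ memory on $n\times n$ matrices. Interior point and Bregman proximal methods for relative entropy programs [8, 12] need an explicit description of $\mathsf X$. For nonsmooth objectives, $O(\varepsilon^{-2})$ LMO calls are known to suffice under a Euclidean Lipschitz condition [21, 2]. Bounds of order $\nu/\varepsilon^2$, up to logarithms, are known for packing, covering and related problems in relative scale [10, 9, 17, 7]. We know of no earlier result under (1.1), and of no earlier $O(n/\varepsilon)$ bound for Examples 1.3 and 1.4.

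Several of our tools are borrowed. Splitting the variable between an LMO and a subgradient method appears in [21, 2], and multiplier updates for CndG appear in [23]. Two-sided barriers come from spectral sparsification [3, 4], which Saunderson [20] extended to general cones. Bounding the local norm of a cone element by the barrier gradient is the key estimate of [24]. Mirror steps with a barrier are used in [1, 17], and our treatment of the exponent $\alpha$ follows [18].

**Main results.**

- Problem (P) can be solved with $O(\nu(L/\varepsilon)^{2/(1+\alpha)})$ LMO calls and subgradients, plus a logarithmic term (Theorem 3.4). The leading term is optimal up to an absolute constant (Theorem 3.5).
- Relative entropy projections onto any convex set of states containing $I/n$ take $O(n/\varepsilon+n\log\log n)$ LMO calls. General quantum relative entropy programs have the same leading term (Corollaries 6.2 and 6.3).
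- General conic constraints can be met up to a relative error $\eta$, with linear convergence in the objective (Theorem 4.1).

**Organization of the paper.** Section 2 fixes notation and assumptions. Section 3 describes the method and states the main theorems, and Section 4 gives variants. The complexity proofs are in Section 5. Section 6 treats the applications.

## 2 Notation and Preliminaries

All spaces are finite-dimensional, and arithmetic is exact. Constants in $O(\cdot)$ are absolute. For a Hermitian matrix $E$, we write $E=E_+-E_-$ for its decomposition into positive and negative parts.

### 2.1 Self-concordant barriers

Let $\mathsf K$ be a closed convex pointed cone with nonempty interior and dual cone $\mathsf K^*$. We write $u\preceq v$ if $v-u\in\mathsf K$. Let $F$ be a self-concordant barrier for $\mathsf K$ with $F(sx)=F(x)-\nu\log s$. Put
$$
\|h\|_x=F''(x)[h,h]^{1/2},\qquad D_F(y,x)=F(y)-F(x)-\langle F'(x),y-x\rangle .
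$$
We use the following standard facts [19, Chapter 5]. Let $x\in\operatorname{int}\mathsf K$ and $G=-F'(x)$.

**(F1)** We have $\langle G,x\rangle=\|x\|_x^2=\nu\ge1$, and $\|u\|_x\le\langle G,u\rangle$ for all $u\in\mathsf K$. In particular $G\in\mathsf K^*$, and $F$ is nonincreasing with respect to $\preceq$.

**(F2)** If $r=\|h\|_x\le1$, then $x\pm h\in\mathsf K$. If $r\le\frac12$, then $x+h\in\operatorname{int}\mathsf K$ and $r^2/3\le D_F(x+h,x)\le r^2$.

For an affine subspace $\mathsf M\ni x$, let $\|d\|_x^*=\max\{\langle d,h\rangle: x+h\in\mathsf M,\ \|h\|_x\le1\}$.

**(F3)** If $\delta=\|d\|_x^*<1$, then $\langle d,\cdot\rangle+D_F(\cdot,x)$ has a minimizer $x^+$ on $\mathsf M\cap\operatorname{int}\mathsf K$, and $\frac{\delta}{1+\delta}\le\|x^+-x\|_x\le\frac{\delta}{1-\delta}$.

### 2.2 The optimization problem

**Assumption 1.** The set $\mathsf Q=\mathsf M\cap\mathsf K$ is compact, where $\mathsf M$ is an affine subspace. The set $\mathsf X\subseteq\mathsf Q$ is compact and convex, and it meets $\mathsf Q^\circ=\mathsf M\cap\operatorname{int}\mathsf K$.

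**Assumption 2.** The function $g:\mathsf Q\to(-\infty,\infty]$ is closed, convex and finite on $\mathsf Q^\circ$, and it satisfies (1.1).

**Assumption 3.** We can minimize linear functions over $\mathsf X$, compute a subgradient $g'(w)$ at any $w\in\mathsf Q^\circ$, and minimize $F$ plus a linear function over $\mathsf Q^\circ$.

The last operation involves neither $\mathsf X$ nor $g$. For density matrices and $F=-\log\det$, it amounts to one eigendecomposition and one scalar equation.

An *$\varepsilon$-solution* is a point $x\in\mathsf X$ with $g(x)\le\mathrm{Opt}+\varepsilon$. A point $x\in\mathsf X\cap\mathsf Q^\circ$ is *central* if $\langle -F'(x),s\rangle\le2\nu$ for all $s\in\mathsf X$. For example, $I/n$ is central in every set of density matrices that contains it. In general, CndG applied to $F$ finds a central point, as in [24].

**Lemma 2.1.** *From any $x\in\mathsf X\cap\mathsf Q^\circ$, a central point can be found with at most $36(F(x)-\min_{\mathsf X}F)+1$ LMO calls.*

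*Proof.* Let $s$ maximize $\langle -F'(x),\cdot\rangle$ over $\mathsf X$, with value $W$. If $W>2\nu$, then $\|s-x\|_x\le\frac32W$ by (F1). By (F2), the step towards $s$ of size $1/(9W)$ decreases $F$ by at least $\frac1{18}-\frac1{36}=\frac1{36}$. ∎

## 3 Algorithm

### 3.1 A tilted conditional gradient step

We describe the basic step for a conic problem
$$
\min_z\ f(z)\quad\text{s.t. } z\in\mathsf Z,\ \ \mathcal Az-\mathcal Bz\in\mathsf K. \tag{C}
$$
Here $\mathsf Z$ is compact and convex, $f$ is closed and convex, and the affine maps $\mathcal A,\mathcal B$ send $\mathsf Z$ into $\mathsf K$. For $0<\eta\le\frac12$ and $t>0$, define the relaxed slack and the potential
$$
S_\eta z=\mathcal Az-\mathcal Bz+\eta(\mathcal Az+\mathcal Bz),\qquad V(z)=tf(z)+F(S_{2\eta}z).
$$
At a point $z\in\mathsf Z$ with $V(z)<\infty$, let $G=-F'(S_{2\eta}z)$ and
$$
\Lambda(s)=tf(s)-\langle G,S_\eta s\rangle,\qquad W(s)=\nu+\eta\langle G,\mathcal As+\mathcal Bs\rangle. \tag{3.1}
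$$
The usual CndG model would have $S_{2\eta}$ in place of $S_\eta$.

**Lemma 3.1.** *Let $s\in\mathsf Z\cap\operatorname{dom}f$ and $0\le\gamma\le\eta^2/(8W(s))$. Then*
$$
V(z+\gamma(s-z))-V(z)\le\gamma\bigl(\Lambda(s)-tf(z)+2\nu\bigr)-\tfrac12\gamma W(s).
$$

*Proof.* Let $h=S_{2\eta}s-S_{2\eta}z$, and let $\|\cdot\|$ be the local norm at $S_{2\eta}z$. Applying (F1) to $\mathcal As$ and $\mathcal Bs$ separately gives
$$
\|h\|\le2\langle G,\mathcal As+\mathcal Bs\rangle+\sqrt\nu\le 2W(s)/\eta .
$$
Hence $\gamma\|h\|\le\frac12$ and $\gamma^2\|h\|^2\le\frac12\gamma W(s)$. By (F2) and the convexity of $f$, the change in $V$ is at most
$$
\gamma\bigl(tf(s)-tf(z)-\langle G,h\rangle\bigr)+\tfrac12\gamma W(s).
$$
It remains to substitute $-\langle G,h\rangle=2\nu-\langle G,S_\eta s\rangle-W(s)$. ∎

### 3.2 The inner loop

To solve (P), we apply this step with $\mathsf Z=\mathsf X\times\mathsf Q$ and the cone $\mathsf K\times\mathsf K$, whose barrier has parameter $2\nu$. For a multiplier $\lambda$ we take
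$$
\mathcal A(x,y)=(x,y),\qquad\mathcal B(x,y)=(y,x),\qquad f_\lambda(x,y)=g(y)+\langle\lambda,x-y\rangle .
$$
The constraint in (C) then says $x=y$. The potential becomes
$$
V(x,y)=tf_\lambda(x,y)+F(S^+)+F(S^-),\qquad S^\pm=2\eta(x+y)\pm(x-y).
$$
The $x$-part of the model $\Lambda$ is minimized by the LMO. The $y$-part is handled by a single mirror step. Throughout, $\kappa=80$.

> **Algorithm 1:** $\texttt{Stage}(\hat x,\lambda,H,t)$
>
> Set $\tau=\min\{\frac12,(\nu/(tL))^{1/(1+\alpha)}\}$ and $\eta=\tau/50$.
>
> Set $z_0=(x_0,y_0)=(\hat x,\hat x)$ and $w_0=\operatorname{argmin}_{w\in\mathsf Q^\circ}\{F(w)+2\langle H,w\rangle\}$.
>
> For $k=0,1,\dots$, while $\sum_{j<k}\gamma_j<\kappa$:
>
> 1. Compute $G^\pm=-F'(S^\pm)$ at $z_k$. Set $\lambda_k=\lambda-(G^+-G^-)/t$ and $H_k=\eta(G^++G^-)$.
> 2. Obtain $s_k\in\operatorname{argmin}_{s\in\mathsf X}\langle t\lambda_k-H_k,s\rangle$.
> 3. Set $d_k=tg'(w_k)-t\lambda_k-H_k$ and $W_k=2\nu+\langle H_k,s_k+w_k\rangle$.
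> 4. Set $\gamma_k=\min\bigl\{\eta^2/(16W_k),\ 1/(3\|d_k\|^*_{w_k}),\ \kappa-\sum_{j<k}\gamma_j\bigr\}$.
> 5. Set $w_{k+1}=\operatorname{argmin}_{w\in\mathsf Q^\circ}\{\gamma_k\langle d_k,w\rangle+D_F(w,w_k)\}$.
> 6. Set $z_{k+1}=(x_{k+1},y_{k+1})=(1-\gamma_k)z_k+\gamma_k(s_k,w_{k+1})$.
>
> Return $\bar x=\frac1\kappa\sum_k\gamma_kx_k$, $\ \bar\lambda=\frac1{\kappa+1}\bigl(\lambda+\sum_k\gamma_k\lambda_k\bigr)$ and $\bar H=\frac1\kappa\sum_k\gamma_kH_k$.

**Definition 3.2.** A triple $(\hat x,\lambda,H)$ with $\hat x\in\mathsf X\cap\mathsf Q^\circ$ and $H\in\mathsf K^*$ is *$t$-admissible* if

- **(a)** $t(g(\hat x)-\mathrm{Opt})\le\kappa\nu$;
- **(b)** $t(f_\lambda(x,y)-\mathrm{Opt})\ge2\langle H,x+y\rangle-\kappa\nu$ for all $(x,y)\in\mathsf X\times\mathsf Q$;
- **(c)** $F(w)+2\langle H,w\rangle\ge F(\hat x)$ for all $w\in\mathsf Q^\circ$.

Conditions (a) and (b) express primal and dual accuracy. Conditions (b) and (c) together say that $\hat x$ minimizes $F$, up to $O(\nu)$, among points of comparable accuracy. They play the role of proximity to the central path.

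**Proposition 3.3.** *If $(\hat x,\lambda,H)$ is $t$-admissible, then Algorithm 1 stops after $O(\nu/\tau^2)$ iterations and returns a $4t$-admissible triple.*

### 3.3 Updating the homotopy parameter

> **Algorithm 2:** $\texttt{Homotopy}(x^0,\Delta,\varepsilon)$
>
> Input: a central point $x^0$ and a number $\Delta>0$ with $\Delta\ge g(x^0)-\min_{\mathsf Q}g$.
>
> Set $t=\nu/\Delta$, $\ \hat x=x^0$, $\ H=-\frac12F'(x^0)$ and $\lambda=-2H/t$.
>
> While $t<\kappa\nu/\varepsilon$: replace $(\hat x,\lambda,H)$ by $\texttt{Stage}(\hat x,\lambda,H,t)$, and then $t$ by $4t$.
>
> Return $\hat x$.

**Theorem 3.4.** *Under Assumptions 1–3, Algorithm 2 returns an $\varepsilon$-solution of (P) after*
$$
O\!\left(\nu\Bigl(\frac L\varepsilon\Bigr)^{\frac2{1+\alpha}}+\nu\log\Bigl(2+\frac\Delta\varepsilon\Bigr)\right)
$$
*iterations. Each iteration uses one LMO call, one subgradient and one mirror step.*

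For the lower bound we use the usual model [13, 15]. A method is *hull-respecting* if its output is a convex combination of the starting point and the oracle's answers. It may know $g$ completely. Every deterministic method that returns a feasible point on all instances is hull-respecting, because it cannot distinguish $\mathsf X$ from the convex hull of these points.

**Theorem 3.5.** *Let $n$ be even, and let $\mathsf Q$ be the set of $n\times n$ density matrices, so that $\nu=n$. There are a polytope $\mathsf X\subseteq\mathsf Q$, an LMO and a central starting point with the following properties, where $c>0$ is an absolute constant.*

1. *For each $\alpha\in[0,1]$ there is a convex $g:\mathsf Q\to[0,1]$, satisfying (1.1) with $L=4$, on which every hull-respecting method needs at least $c\,n\,\varepsilon^{-2/(1+\alpha)}$ calls whenever $n^{-(1+\alpha)/2}\le\varepsilon\le10^{-3}$.*
2. *For $g=D(I/n\,\|\,\cdot)$, every hull-respecting method needs at least $c\,n/\varepsilon$ calls whenever $\log(6n)/n\le\varepsilon\le1/2000$.*

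At the lower ends of these ranges the bounds reach, up to a logarithm, the order $n^2$ at which cutting plane methods take over.

## 4 Modifications and Extensions

### 4.1 General conic constraints

Problem (C) is the template of [5]. Every affine constraint map can be written as $\mathcal A-\mathcal B$ as above, for instance with a large constant $\mathcal B$. Packing constraints, covering constraints and mixtures of the two come with a natural splitting. In this subsection we use the oracle of [5], which minimizes $f$ plus a linear function over $\mathsf Z$.

Fix $0<\eta\le\frac12$ and $z^0\in\mathsf Z\cap\operatorname{dom}f$ with $S_{2\eta}z^0\in\operatorname{int}\mathsf K$. Put
$$
\Omega=f(z^0)-\min_{\mathsf Z}f,\qquad C_0=F(S_{2\eta}z^0)-\min_{z\in\mathsf Z}F(S_{2\eta}z).
$$

> **Algorithm 3.** Set $z=z^0$, $\ \ell=\min_{\mathsf Z}f$ and $t=4\nu/\Omega$. While $f(z)-\ell>\varepsilon$:
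>
> 1. Obtain $s\in\operatorname{argmin}_{\mathsf Z}\Lambda$, with $\Lambda$ as in (3.1).
> 2. If $tf(z)-\Lambda(s)>2\nu$, set $z\leftarrow z+\frac{\eta^2}{8W(s)}(s-z)$.
> 3. Otherwise set $\ell\leftarrow\Lambda(s)/t$, and then $t\leftarrow2t$.

**Theorem 4.1.** *Let $f^*$ be the value of (C), let $0<\varepsilon<\Omega$, and put $J=\lceil\log_2(\Omega/\varepsilon)\rceil$. After at most $16\eta^{-2}(4\nu J+C_0)+J+2$ oracle calls, Algorithm 3 returns $z\in\mathsf Z$ with*
$$
f(z)\le f^*+\varepsilon,\qquad(1-2\eta)\,\mathcal Bz\preceq(1+2\eta)\,\mathcal Az .
$$

If $S_{2\eta}z\preceq R\,S_{2\eta}z^0$ on $\mathsf Z$, then $C_0\le\nu\log R$. So the scaling of the data enters only through a logarithm.

**Remark 4.2.** Some relaxation of the constraint is necessary. Let $\mathsf Z\subset\mathbb R\times\mathbb R^N$ be the convex hull of $0$ and the points $(1,3\sqrt N(e_i-\mathbf 1/N))$. Minimize $f(r,u)=-r$ subject to $\|u\|_2\le1$. Here $\nu=2$, the objective ranges over $[-1,0]$, the optimal value is $-1$, and the starting point $0$ minimizes the barrier.

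A convex combination of $0$ and $k\le N/2$ other vertices with $r\ge\frac12$ has
$$
\|u\|_2^2\ge9Nr^2(1/k-1/N)>1 .
$$
Hence a feasible $\frac12$-solution needs more than $N/2$ calls, and $N$ is arbitrary. The main bound of [5] therefore cannot hold as stated. Its proof uses the local norm estimate of [24], which requires the constraint map to send the oracle's answers into the cone.

### 4.2 A simpler method for relative entropy projections

The constants in Theorem 3.4 are large. For $g=D(\rho\|\cdot)$, operator monotonicity allows a simpler method with a moderate constant. Let $\mathsf X$ be a compact convex set of density matrices containing $I/n$. With $R_r=(x+rI)^{-1}$, put
$$
V_\theta(x)=-\operatorname{tr}\bigl[(\rho+\theta I/n)\log x\bigr],\qquad M_\theta=-V_\theta'(x)=\int_0^\infty R_r(\rho+\theta I/n)R_r\,dr .
$$

> **Algorithm 4.** Set $x=I/n$ and $\theta=n$. Repeat:
>
> 1. Obtain $s\in\operatorname{argmax}_{s\in\mathsf X}\operatorname{tr}(M_\theta s)$.
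> 2. If $\operatorname{tr}(M_\theta s)>1+2\theta$, set $x\leftarrow\frac{x+\gamma s}{1+\gamma}$, where $\gamma=\beta/\operatorname{tr}(x^{-1}s)$ and $\beta=\frac{\theta}{2+3\theta}$.
> 3. Otherwise, return $x$ if $\theta\le\varepsilon/2$, and halve $\theta$ if not.

**Proposition 4.3.** *For every state $\rho$ and $0<\varepsilon\le1$, Algorithm 4 returns an $\varepsilon$-solution after at most $128\,n/\varepsilon+O(n\log(2n/\varepsilon))$ iterations.*

## 5 Complexity Analysis

### 5.1 Analysis of the inner loop and proof of Proposition 3.3

Subtracting a constant from $g$, we assume $\mathrm{Opt}=0$. At iteration $k$, the model (3.1) is
$$
\Lambda_k(x,y)=tf_{\lambda_k}(x,y)-\langle H_k,x+y\rangle=\langle t\lambda_k-H_k,x\rangle+tg(y)-\langle t\lambda_k+H_k,y\rangle .
$$
Since $H_k\in\mathsf K^*$, condition (a) gives $\Lambda_k(z_0)\le tg(\hat x)\le\kappa\nu$.

**Step 1: one iteration.** Let $h=w_{k+1}-w_k$ and $r_k=\|h\|_{w_k}$. By (F3) we have $r_k\le\frac12$. Moreover, $r_k\ge\frac14$ if the second term determines $\gamma_k$.

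By (F2), $\frac12w_k\preceq w_{k+1}\preceq\frac32w_k$. So the quantity
$$
W(s_k,w_{k+1})=2\nu+\langle H_k,s_k+w_{k+1}\rangle
$$
lies between $W_k/2$ and $2W_k$. Lemma 3.1 therefore applies, with barrier parameter $2\nu$. It shows inductively that $V(z_k)$ is finite, and that
$$
V(z_{k+1})-V(z_k)\le\gamma_k\bigl(\Lambda_k(s_k,w_{k+1})-tf_\lambda(z_k)+4\nu\bigr)-\tfrac14\gamma_kW_k. \tag{5.1}
$$

If $r_k>0$, then $w_k\pm h/r_k\in\mathsf Q$ by (F2). Convexity and (1.1) give
$$
g(w_{k+1})-g(w_k)-\langle g'(w_k),h\rangle\le g(w_k+h)+g(w_k-h)-2g(w_k)\le Lr_k^{1+\alpha}.
$$
Since $tL\tau^{1+\alpha}\le\nu$ and $\gamma_k\nu\le\eta^2/32$, we have
$$
\gamma_ktLr_k^{1+\alpha}\le\gamma_k\nu\,(1+r_k^2/\tau^2)\le\gamma_k\nu+r_k^2/12 .
$$
Now let $z'=(x',y')\in\mathsf X\times\mathsf Q^\circ$. The optimality condition of the mirror step and (F2) yield
$$
\gamma_k\langle d_k,w_{k+1}-y'\rangle\le D_F(y',w_k)-D_F(y',w_{k+1})-r_k^2/3 .
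$$
We combine the last three displays with the subgradient inequality at $y'$ and the optimality of $s_k$. This gives
$$
\gamma_k\bigl(\Lambda_k(s_k,w_{k+1})-\Lambda_k(z')\bigr)\le D_F(y',w_k)-D_F(y',w_{k+1})+\gamma_k\nu-\tfrac14r_k^2. \tag{5.2}
$$
Put $\pi_k=\frac14(\gamma_kW_k+r_k^2)$. By the choice of $\gamma_k$, every iteration except possibly the last has $\pi_k\ge\eta^2/64$.

**Step 2: summation.** Let $m_k=(x_k+y_k)/2$. The two slacks at $z_k$ have average $4\eta m_k$, so
$$
F(S^+)+F(S^-)\ge2F(4\eta m_k). \tag{5.3}
$$
At $z_0$ both slacks equal $4\eta\hat x$. Using (c) at $m_k$, and then (a) and (b), we obtain
$$
V(z_0)-V(z_k)\le tg(\hat x)-tf_\lambda(z_k)+2\langle H,x_k+y_k\rangle\le2\kappa\nu .
$$
Next, $w_0$ minimizes $F+2\langle H,\cdot\rangle$ on $\mathsf Q^\circ$. So (c) gives
$$
D_F(y',w_0)\le F(y')+2\langle H,y'\rangle-F(\hat x).
$$
Summing (5.1) and (5.2) over any initial segment of iterations, we find
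$$
\sum_k\gamma_ktf_\lambda(z_k)+\sum_k\pi_k\le\sum_k\gamma_k\bigl(\Lambda_k(z')+5\nu\bigr)+2\kappa\nu+F(y')-F(\hat x)+2\langle H,y'\rangle. \tag{5.4}
$$

**Step 3: the number of iterations.** Take $z'=z_0$ in (5.4). Condition (b) gives $tf_\lambda(z_k)\ge-\kappa\nu$. Conditions (a) and (b) at $z_0$ give $2\langle H,\hat x\rangle\le\kappa\nu$. Since $\sum_k\gamma_k\le\kappa$, we get
$$
\sum_k\pi_k\le(2\kappa^2+8\kappa)\nu .
$$
The loop therefore stops after $O(\nu/\eta^2)=O(\nu/\tau^2)$ iterations. From now on the sums run over the whole stage, so $\sum_k\gamma_k=\kappa$.

**Step 4: the new multiplier.** Let $z=(x,y)\in\mathsf X\times\mathsf Q$ and $\theta=1/(\kappa+1)$. Take $z'=(1-\theta)z+\theta z_0$. Convexity, (F1), (a) and (b) give
$$
\begin{aligned}
\Lambda_k(z')&\le(1-\theta)\Lambda_k(z)+\theta\kappa\nu,\\
F(y')&\le F(\theta\hat x)\le F(\hat x)+\kappa\nu,\\
2\langle H,y'\rangle&\le tf_\lambda(z')+\kappa\nu\le(1-\theta)tf_\lambda(z)+(1+\theta)\kappa\nu .
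\end{aligned}
$$
Since $\theta\kappa^2+\theta\kappa=\kappa$, the right-hand side of (5.4) is at most
$$
(1-\theta)\Bigl(\sum_k\gamma_k\Lambda_k(z)+tf_\lambda(z)\Bigr)+10\kappa\nu=\kappa\Bigl(tf_{\bar\lambda}(z)-(1-\theta)\langle\bar H,x+y\rangle+10\nu\Bigr).
$$
Let $\bar z=(\bar x,\bar y)=\frac1\kappa\sum_k\gamma_kz_k$. By the convexity of $f_\lambda$,
$$
tf_\lambda(\bar z)\le tf_{\bar\lambda}(x,y)-\tfrac12\langle\bar H,x+y\rangle+10\nu\qquad\text{for all }(x,y)\in\mathsf X\times\mathsf Q. \tag{5.5}
$$
Choosing $x=y$ to be a solution of (P) gives $tf_\lambda(\bar z)\le10\nu$.

**Step 5: the cost of the relative error.** The slacks at $\bar z$ are averages of points of $\operatorname{int}\mathsf K$. Hence $\bar x,\bar y\in\mathsf Q^\circ$, and
$$
\pm(\bar x-\bar y)\preceq\frac{4\eta}{1-2\eta}\,\bar y\preceq\frac\tau{10}\,\bar y .
$$
So $v=10(\bar x-\bar y)$ satisfies $\bar y\pm v/\tau\in\mathsf Q$.

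Consider $\psi=tf_\lambda(\bar x,\cdot)+\kappa\nu$. This function is convex and differs from $tg$ by an affine function. It is nonnegative by (b), and $\psi(\bar y)\le90\nu$ by Step 4. Therefore (1.1) gives
$$
\psi(\bar x)-\psi(\bar y)\le\frac{\psi(\bar y+v)-\psi(\bar y)}{10}\le\frac{\psi(\bar y)-\psi(\bar y-v)+tL\tau^{1+\alpha}}{10}\le10\nu .
$$
Since $f_\lambda(\bar x,\bar x)=g(\bar x)\ge0$, this means
$$
0\le tg(\bar x)\le tf_\lambda(\bar z)+10\nu\le20\nu. \tag{5.6}
$$

**Step 6: admissibility.** Multiplying (5.6) by $4$ gives (a) at level $4t$. Also, (5.6) shows that $tf_\lambda(\bar z)\ge-10\nu$. Inserting this in (5.5) and multiplying by $4$ gives (b).

For (c), let $w\in\mathsf Q^\circ$. At iteration $k$, convexity and (F1) give
$$
F(4\eta w)\ge F(S^\pm)-4\eta\langle G^\pm,w\rangle+\nu .
$$
Average over the two signs, and use (5.3) and $m_k\preceq2x_k$. This yields
$$
F(w)+2\langle H_k,w\rangle\ge F(m_k)+\nu\ge F(x_k).
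$$
Averaging with the weights $\gamma_k/\kappa$ and using the convexity of $F$ proves (c). ∎

### 5.2 Analysis of the outer loop and proof of Theorem 3.4

We first check that the initial triple is admissible. Condition (a) holds because $t\Delta=\nu$. Condition (c) follows from the gradient inequality for $F$ at $x^0$. For (b), centrality gives $4\langle H,x\rangle\le4\nu$ on $\mathsf X$, so
$$
t(f_\lambda(x,y)-\mathrm{Opt})=t(g(y)-\mathrm{Opt})+2\langle H,x+y\rangle-4\langle H,x\rangle\ge2\langle H,x+y\rangle-5\nu .
$$
By Proposition 3.3, every later triple is admissible for the current $t$. At termination, (a) says that $\hat x$ is an $\varepsilon$-solution.

There are $O(\log(2+\Delta/\varepsilon))$ stages. The stage with parameter $t$ takes $O(\nu+\nu(tL/\nu)^{2/(1+\alpha)})$ iterations. The second terms form a geometric series with ratio at least $4$, and $t/\nu<\kappa/\varepsilon$ in every stage. Summing proves the bound. ∎

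### 5.3 Proof of Theorem 4.1

Every feasible point $z'$ of (C) has $S_\eta z'\in\mathsf K$. Hence $\Lambda(s)\le\Lambda(z')\le tf(z')$, and $\ell\le f^*$ throughout. By Lemma 3.1, each step keeps $S_{2\eta}z$ in $\operatorname{int}\mathsf K$ and decreases $V$ by at least $\eta^2/16$. So the output has the stated properties.

Call the iterations that share a value of $t$ a stage. Every stage begins with $\varepsilon<f(z)-\ell\le4\nu/t$, so there are at most $J$ stages.

Consider any initial part of the run that omits the last iteration. Each of its stages ends at a point where $f$ exceeds that stage's value of $\ell$. So $tf$ decreases by at most $4\nu$ during the stage. The decreases of the barrier term telescope over the stages to at most $C_0$. This allows at most $16\eta^{-2}(4\nu J+C_0)$ steps. The remaining calls are the initial one, the last one, and at most $J$ calls that double $t$. ∎

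### 5.4 Proof of Proposition 4.3

Note that $\operatorname{tr}(M_\theta x)=1+\theta$. In a step, the matrix $U=\gamma R_r^{1/2}sR_r^{1/2}$ satisfies $0\preceq U\preceq\beta I$. Hence $I-(I+U)^{-1}\succeq U/(1+\beta)$, and integrating over $r$ gives
$$
\log(x+\gamma s)-\log x\succeq\frac\gamma{1+\beta}\int_0^\infty R_rsR_r\,dr .
$$
We have $(1+2\theta)/(1+\beta)=1+\frac32\theta$, and the normalization by $1+\gamma$ increases $V_\theta$ by at most $(1+\theta)\gamma$. So the step decreases $V_\theta$ by at least $\gamma\theta/2$. It also increases $\log\det x$ by at least $\log(1+\beta)-n\gamma$.

The stage $\theta=n$ takes no steps. Consider a later stage $\theta$, starting from $x$. For positive definite $x'\in\mathsf X$, put
$$
p=\operatorname{tr}\rho(\log x'-\log x),\qquad q=\tfrac1n(\log\det x'-\log\det x).
$$
The previous stage ended with $\operatorname{tr}(M_{2\theta}x')\le1+4\theta$. The convexity of $V_{2\theta}$ gives $p+2\theta q\le2\theta$. The convexity of $V_0$, together with $M_0\preceq M_{2\theta}$, gives $p\le4\theta$.

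If $x'$ is reached after $k$ steps of the stage, it follows that
$$
\tfrac\theta2\sum\gamma\le p+\theta q\le3\theta,\qquad\theta q=(p+2\theta q)-(p+\theta q)\le2\theta .
$$
Thus $k\log(1+\beta)\le n(q+\sum\gamma)\le8n$, which gives $k\le16n/\theta+32n$. The last value of $\theta$ exceeds $\varepsilon/4$, and summing over the stages gives the iteration bound. The same estimate for $p$, applied at termination, shows that the error is at most $2\theta\le\varepsilon$. ∎

### 5.5 Proof of Theorem 3.5

Let $\mathsf X$ be the convex hull of the matrices
$$
x^0=\tfrac1n\operatorname{diag}\bigl(\tfrac12I_{n/2},\tfrac32I_{n/2}\bigr),\qquad s_{ij}=\tfrac12(e_i+e_j)(e_i+e_j)^\top\quad(i\le n/2<j).
$$
The oracle always returns one of these matrices. The point $x^0$ is central because $(x^0)^{-1}\preceq2nI$. Define
$$
\delta(x)=n^{-1/2}\,\|(nx-I)_-\|_{\mathrm F}.
$$
This is the normalized Frobenius distance from $nx$ to $\{Y:Y\succeq I\}$. It is convex and takes values in $[0,1]$ on $\mathsf Q$.

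**Lemma 5.1.** *Let $x$ be a convex combination of $x^0$ and $k$ of the matrices $s_{ij}$. If $\delta=\delta(x)\le\frac1{20}$, then $44^2\,k\,\delta^2\ge n$.*

*Proof.* Let $E=nx-I$. Its trace is zero, so
$$
\sum_i(E_{ii})_+=\sum_i(E_{ii})_-\le\operatorname{tr}E_-\le n\delta .
$$
If $x^0$ has weight $\omega$, the first $n/2$ diagonal entries of $E$ sum to $-n\omega/4$. Hence $\omega\le4\delta$.

Call an index *heavy* if $E_{ii}>10\delta$. There are at most $n/10$ heavy indices, and their entries $x_{ii}$ sum to at most $\frac1{10}+\delta$. The matrices $s_{ij}$ with no heavy index therefore have total weight at least
$$
1-4\delta-2\bigl(\tfrac1{10}+\delta\bigr)\ge\tfrac12 .
$$
Let $E'$ be the principal submatrix of $E$ on the indices that are not heavy, and let $P$ be its off-diagonal part. By Cauchy–Schwarz, $\|P\|_{\mathrm F}^2\ge n^2/(8k)$. The pattern of $P$ is bipartite, so its spectrum is symmetric. Thus $\|P_-\|_{\mathrm F}\ge n/(4\sqrt k)$.

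On the other hand, $P\succeq E'-10\delta I$, and $E'$ lies within distance $\sqrt n\,\delta$ of the positive semidefinite cone. Hence $\|P_-\|_{\mathrm F}\le11\sqrt n\,\delta$. Comparing the two bounds proves the claim. ∎

**Lemma 5.2.** *The function $g=\delta^{1+\alpha}$ satisfies (1.1) with $L=4$.*

*Proof.* Let $Y=ny$, and write $nh=Y^{1/2}UY^{1/2}$ with $-I\preceq U\preceq I$. Put $T=(Y-I)_+$. Since $I+T^{1/2}(I\pm\tau U)T^{1/2}\succeq I$, we have
$$
n\,\delta(y\pm\tau h)^2\le\|-(Y-I)_-\pm\tau N\|_{\mathrm F}^2,\qquad N=Y^{1/2}UY^{1/2}-T^{1/2}UT^{1/2}.
$$
In an eigenbasis of $Y$, with eigenvalues $\mu_i$,
$$
|N_{ij}|^2\le|U_{ij}|^2\bigl(\mu_i\mu_j-(\mu_i-1)_+(\mu_j-1)_+\bigr)\le|U_{ij}|^2(\mu_i+\mu_j).
$$
Hence $\|N\|_{\mathrm F}^2\le2\operatorname{tr}Y=2n$. The parallelogram law now gives
$$
\delta(y+\tau h)^2+\delta(y-\tau h)^2\le2\delta(y)^2+4\tau^2 .
$$
The map $u\mapsto u^{(1+\alpha)/2}$ is increasing, concave and subadditive. So the second difference of $g$ is at most $2(2\tau^2)^{(1+\alpha)/2}\le4\tau^{1+\alpha}$. ∎

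Let $\bar s$ be the average of all the $s_{ij}$. The eigenvalues of $n\bar s$ are $0,2,1,\dots,1$, so $\delta(\bar s)=n^{-1/2}$.

For part 1, take $g=\delta^{1+\alpha}$. Then $\mathrm{Opt}\le\varepsilon$, so every $\varepsilon$-solution has $\delta\le(2\varepsilon)^{1/(1+\alpha)}\le\frac1{20}$. Lemma 5.1 gives the claim.

For part 2, the point $(1-\frac1n)\bar s+\frac1nx^0$ shows that $\mathrm{Opt}\le(\log(2n)+1)/n\le\varepsilon$. If $\mu_i$ are the eigenvalues of $nx$, then
$$
D(I/n\|x)=\frac1n\sum_i(\mu_i-1-\log\mu_i)\ge\tfrac12\delta(x)^2 .
$$
So every $\varepsilon$-solution has $\delta^2\le4\varepsilon\le\frac1{400}$, and Lemma 5.1 applies again. ∎

## 6 Applications to quantum relative entropy

**Lemma 6.1.** *Let $a,b\succ0$, $\ \pm u\preceq a$ and $\pm v\preceq b$. Then $\varphi(\tau)=D(a+\tau u\,\|\,b+\tau v)$ satisfies $\varphi''(\tau)\le20\operatorname{tr}(a+\tau u)$ for $|\tau|\le\frac12$.*

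*Proof.* With $A=(a+rI)^{-1}$ and $B=(b+rI)^{-1}$, the resolvent formula for the logarithm gives
$$
\varphi''(0)=\int_0^\infty\operatorname{tr}\bigl[uAuA-2uBvB+2aBvBvB\bigr]\,dr .
$$
If $\pm u\preceq a$ and $\pm u'\preceq a'$, then $|\operatorname{tr}uu'|\le\operatorname{tr}aa'$. This follows by expanding $\operatorname{tr}(a+u)(a'\mp u')+\operatorname{tr}(a-u)(a'\pm u')\ge0$. Also $vBv\preceq vb^{-1}v\preceq b$. So the integrand is at most $\operatorname{tr}[aAaA+4aBbB]$.

Since $\int AaA\,dr=\int BbB\,dr=I$, we get $\varphi''(0)\le5\operatorname{tr}a$. For general $\tau$, apply this bound at $(a+\tau u,b+\tau v)$ with the direction $(u/2,v/2)$. ∎

### 6.1 Relative entropy of entanglement

**Corollary 6.2.** *Let $n\ge3$ and $0<\varepsilon\le1$. Let $\mathsf X$ be a compact convex set of density matrices containing $I/n$. For every state $\rho$, an $\varepsilon$-solution of $\min_{x\in\mathsf X}D(\rho\|x)$ can be computed with $O(n/\varepsilon+n\log\log n)$ LMO calls.*

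*Proof.* Lemma 6.1 with $u=0$ gives $\alpha=1$ and $L=20$. The case of singular $\rho$ follows by continuity. Apply Theorem 3.4 with $x^0=I/n$ and $\Delta=\log n$. ∎

For separable states, the LMO optimizes over pure product states. That problem is NP-hard [11], so the number of calls is the relevant cost. The output is a mixture of $O(n/\varepsilon+n\log\log n)$ pure product states, whereas Carathéodory's theorem gives $n^2$. Theorem 3.5 shows that $n/\varepsilon$ is optimal over all sets $\mathsf X$. We do not claim a lower bound for the separable set itself.

### 6.2 General relative entropy programs

**Corollary 6.3.** *Let $\Phi_1,\Phi_2$ be affine maps from a compact convex set $\mathsf X$ to positive semidefinite $n\times n$ matrices of trace at most $1$. Suppose we are given $x^0\in\mathsf X$ and $\mu>0$ with $\Phi_jx^0\succeq\mu I$ for $j=1,2$, and with $|\langle c,x\rangle|\le1/\mu$ on $\mathsf X$. For $0<\varepsilon\le1$, an $\varepsilon$-solution of*
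$$
\min_{x\in\mathsf X}\ D(\Phi_1x\,\|\,\Phi_2x)+\langle c,x\rangle
$$
*can be computed with $O(n/\varepsilon+n\log(2/\mu))$ LMO calls and gradients.*

*Proof.* Replace $\mathsf X$ by its image under $x\mapsto(\Phi_1x,\Phi_2x,\langle c,x\rangle)$, and keep track of preimages by forming the same convex combinations. Take
$$
\mathsf Q=\{(a,b,r):a,b\succeq0,\ \operatorname{tr}a\le2,\ \operatorname{tr}b\le2,\ |r|\le2/\mu\}.
$$
With four slack variables, $\mathsf Q$ is a section of a cone whose logarithmic barrier has $\nu=2n+4$. By Lemma 6.1, the function $g=D(a\|b)+r$ satisfies (1.1) with $\alpha=1$ and $L=40$.

Lemma 2.1 finds a central point $(a,b,r)$ with $O(n\log(2/\mu))$ calls. At that point $\mu\operatorname{tr}b^{-1}\le2\nu$, so $D(a\|b)\le\log(2\nu/\mu)$. On $\mathsf Q$ we have $D(a\|b)\ge\operatorname{tr}a-\operatorname{tr}b\ge-2$. Since $\mu\le1/n$, we can take $\Delta=O(1/\mu)$ in Theorem 3.4. ∎

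### 6.3 The partial transpose relaxation

We finish with the example proposed in [5]. Let $n=d_1d_2$, and let $z^\Gamma$ denote the partial transpose on the second factor. The problem is to minimize $D(\rho\|z)$ over states with $z^\Gamma\succeq0$. The oracle is that of Section 4.1, with $\mathsf Z$ the set of all states.

**Corollary 6.4.** *For $0<\varepsilon\le1$, an exactly feasible $2\varepsilon$-solution can be computed with $O\bigl(nd_2^2\varepsilon^{-2}\log(2+\varepsilon^{-1}\log n)\bigr)$ oracle calls.*

*Proof.* Put $\mathcal Tz=(\operatorname{tr}_2z)\otimes I$, $\ \mathcal Az=\frac12(\mathcal Tz+z^\Gamma)$ and $\mathcal Bz=\frac12(\mathcal Tz-z^\Gamma)$. The maps $Y\mapsto(\operatorname{tr}Y)I\pm Y^\top$ have Choi matrices $I\pm\mathrm{SWAP}\succeq0$, so they are completely positive. Hence $\mathcal A$ and $\mathcal B$ send states to positive semidefinite matrices.

Apply Theorem 4.1 with $z^0=I/n$ and $\eta=\varepsilon/(2d_2)$. Here $\Omega\le\log n$, and if $\Omega\le\varepsilon$ we simply return $z^0$. The slack $S_{2\eta}z=z^\Gamma+2\eta\mathcal Tz$ has constant trace and is a multiple of $I$ at $z^0$, so $C_0=0$.

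From the output $z$, form the state $z'=(z+2\eta\mathcal Tz)/(1+\varepsilon)$. Its partial transpose is $S_{2\eta}z/(1+\varepsilon)\succ0$. By the operator monotonicity of the logarithm, $D(\rho\|z')\le D(\rho\|z)+\varepsilon$. ∎

## 7 Conclusions

Apart from a logarithmic start-up term, the worst-case number of linear minimizations for (P) is governed by the barrier parameter of the ambient set and the centered curvature of the objective. One bound contains the classical Frank–Wolfe rate on a ball, Khachiyan's rate for the determinant, the rate $\nu\Omega^2/\varepsilon^2$ for arbitrary bounded convex functions, and the rate $n/\varepsilon$ for quantum relative entropy programs.

The results are theoretical, and we report no experiments. Algorithm 2 needs to know $L$ and $\alpha$, and its constants are far from practical. An adaptive version would be useful. We also leave open whether the product of $\eta^{-2}$ and $\log(1/\varepsilon)$ in Theorem 4.1 is necessary.

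## References

[1] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.

[2] K. Asgari, M. J. Neely. Projection-free non-smooth convex programming. arXiv preprint, 2022.

[3] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[4] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[5] P. Dvurechensky, G. Iommazzo, S. Shtern, M. Staudigl. A conditional gradient homotopy method with applications to semidefinite programming. arXiv:2207.03101.

[6] P. Dvurechensky, K. Safin, S. Shtern, M. Staudigl. Generalized self-concordant analysis of Frank–Wolfe algorithms. *Math. Program.*, 2023.

[7] K. Elbassioni, K. Makino, W. Najy. Finding sparse solutions for packing and covering semidefinite programs. *SIAM J. Optim.*, 2022.

[8] H. Fawzi, J. Saunderson. Optimal self-concordant barriers for quantum relative entropies. *SIAM J. Optim.*, 2023.

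[9] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 2007.

[10] M. D. Grigoriadis, L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Math. Oper. Res.*, 1996.

[11] L. Gurvits. Classical deterministic complexity of Edmonds' problem and quantum entanglement. STOC, 2003.

[12] K. He, J. Saunderson, H. Fawzi. A Bregman proximal perspective on classical and quantum Blahut–Arimoto algorithms. *IEEE Trans. Inf. Theory*, 2024.

[13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[14] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 1996.

[15] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[16] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS, 2015.

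[17] Yu. Nesterov. Barrier subgradient method. *Math. Program.*, 2011.

[18] Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.

[19] Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[20] J. Saunderson. Sparsification of sums with respect to convex cones. arXiv:2512.21812.

[21] K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. NeurIPS, 2020.

[22] A. Winick, N. Lütkenhaus, P. J. Coles. Reliable numerical key rates for quantum key distribution. *Quantum*, 2018.

[23] A. Yurtsever, O. Fercoq, V. Cevher. A conditional-gradient-based augmented Lagrangian framework. ICML, 2019.

[24] R. Zhao, R. M. Freund. Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Program.*, 2023.

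[25] Y. Zinchenko, S. Friedland, G. Gour. Numerical estimation of the relative entropy of entanglement. *Phys. Rev. A*, 2010.
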